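\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bPi}{\mathbf{\Pi}}
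\newcommand{\oM}{\bar M}
\newcommand{\tM}{\widetilde M}
\newcommand{\Mav}{M^{\rm av}}
\newcommand{\hq}{\widehat q}
\newcommand{\eps}{\varepsilon}
\newcommand{\oeps}{\bar\varepsilon}
\newcommand{\dH}{D_{\rm H}}
\newcommand{\dec}{\textup{\textsf{p-dec}}^{\mathsf H}}
\newcommand{\decc}{\textup{\textsf{p-dec}}^{\rm c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}

\title{Hybrid Decision Making without Counting Constraints:\\
Dimension Bounds and the Price of Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC decision making against an adversary that may change the model in every round, within an unknown constraint from a class $\sP$. Chen and Rakhlin (2025) bounded the minimax risk by the hybrid Decision-Estimation Coefficient (DEC) at squared radius $\log|\sP|/T$. We replace $\log|\sP|$ by $(1+d\log T)^2\log(2N)$ whenever $\sP$ splits into $N$ cells, each being either one constraint or an arbitrary family of constraints in a $d$-dimensional affine space of models. The earlier bound is the case $d=0$, and its growth condition is no longer needed. The improvement can be exponential, even against the best relaxation of $\sP$. For $\log N\le d$ we prove a matching lower bound of order $d^2\log(2N)$, up to logarithmic factors, on problems where $\widetilde O(d)$ rounds suffice against stationary adversaries.
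\end{abstract}

\section{Introduction}

The Decision-Estimation Coefficient \citep{foster21,foster23} controls the cost of exploration in Decision Making with Structured Observations (DMSO). \citet{chen25} extended this theory to \emph{hybrid DMSO}. There the environment commits to a set of models, called a constraint, and then moves adaptively inside it. Their main theorem places the minimax risk between the hybrid DEC at squared radius $1/T$ and at squared radius $\log|\sP|/T$, where $\sP$ is the class of constraints.

In the stochastic setting, $\log|\sP|$ is the familiar cost of estimating a model. In the hybrid setting it is the cost of naming a \emph{set} of models, which can be far larger. Suppose, for example, that a $d$-dimensional model drifts within an unknown convex region on which the quantity of interest is nearly constant. Describing the model takes $\widetilde O(d)$ bits, while describing the region can take $e^{\Omega(d)}$ bits. The learner cannot simply estimate the model instead: by the time it knows which measurement would confirm its estimate, the adversary may have moved.

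We show that the learner does not have to pay for describing the constraint. It does have to pay for the movement, and we determine the worst-case price.

\subsection{Contributions}

We divide $\sP$ into $N$ \emph{cells}. A cell is either a single constraint of any dimension, or any family of constraints that together span at most $d$ affine dimensions.

\begin{itemize}
\item \textbf{Upper bound.} For metric-based losses, the risk is at most twice the hybrid DEC at squared radius $O\big((1+d\log T)^2\log(2N/\delta)/T\big)$ (Theorem~\ref{thm:upper}). One cell per constraint recovers the bound of \citet{chen25}. We assume neither a growth condition on the DEC nor bounded likelihood ratios.
\item \textbf{Optimality.} For every $1\le N\le e^d$, the factor $d^2\log(2N)$ is necessary up to powers of $\log d$ (Theorem~\ref{thm:lower}). The hard instances are solvable in $\widetilde O(d)$ rounds against stationary adversaries. Hence this lower bound cannot follow from the reduction to stationary environments that gives the DEC lower bound.
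\item \textbf{Exponential improvement.} On one of these instances our bound gives the optimal $\widetilde\Theta(d^2)$ rounds. The $\log|\sP|$ bound requires $\exp(\widetilde\Omega(d))$ rounds, however the constraints are merged or enlarged (Proposition~\ref{prop:relax}).
\end{itemize}

\subsection{Related work}

\paragraph{DEC theory for constrained adversaries.}
The setting, the hybrid DEC and its lower bound are due to \citet{chen25}. Concurrently, \citet{liu25} obtained regret bounds that scale with the logarithm of the number of sets in a partition of models and policies. \citet{appel25} study set-valued models, with an estimation cost given by their log-cardinality or Hausdorff entropy. These works reduce the count by merging or enlarging sets, which can increase the DEC. Our cells leave the DEC unchanged. For other work on the gap between DEC upper and lower bounds, see \citet{chen24} and \citet{xu26}.

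\paragraph{Exploration-by-Optimization.}
The outer loop of our algorithm uses the minimax duality behind Exploration-by-Optimization \citep{lattimore21,foster22} and the related method of \citet{xu23}, applied to blocks of rounds. The exploration rule inside a block resembles posterior sampling \citep{russo16}, and we define it through stationary distributions, a device familiar from \citet{blum07}. The analysis uses the log-determinant argument of \citet{lai82} and bounded Hellinger tests in the spirit of \citet{baraud17}.

\paragraph{The power of adaptive adversaries.}
For testing one convex set of distributions against another, adaptivity does not change the error exponent \citep{brandao14}. Our lower bound concerns unions of convex sets, and there adaptivity matters. Its tree of time scales follows constructions for selective prediction \citep{qiao19} and swap regret \citep{dagan24,peng24}.

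\section{Overview of Results}

\subsection{Hybrid DMSO}

We use the formulation of \citet{chen25}. Let $\Pi$ be a decision space, $\Phi$ a class of measurements, and $\bPi=\Pi\times\Phi$. A \emph{model} maps each $a\in\bPi$ to a distribution on an observation space $\cO$. A \emph{constraint} is a nonempty set of models, and the learner knows a class $\sP$ of constraints.
\begin{enumerate}
\item The environment secretly fixes $\cP^\star\in\sP$.
\item In round $t=1,\dots,T$, the environment picks $M^t\in\cP^\star$, knowing all earlier models, actions and observations. At the same time the learner picks $a_t\in\bPi$. The learner then sees $o_t\sim M^t(a_t)$.
\item The learner outputs $\widehat\pi\in\Pi$ and suffers $L(\cP^\star,\widehat\pi)$.
\end{enumerate}
The environment is \emph{stationary} if the $M^t$ are i.i.d.\ and independent of the past. Throughout, the loss is \emph{metric-based}: $L(\cP,\pi)=\rho(\pi^{\cP},\pi)$ for a pseudo-metric $\rho$ and a map $\cP\mapsto\pi^{\cP}$.

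\paragraph{Hybrid DEC.}
Write $\dH^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and for $q\in\Delta(\bPi)$ let
\[
D_q(M,M')=\big(\EE_{a\sim q}\dH^2(M(a),M'(a))\big)^{1/2}.
\]
With $\cM^+=\co(\bigcup_{\cP\in\sP}\cP)$ and $\sup\emptyset=0$, the hybrid DEC is
\[
\dec_\eps(\sP)=\sup_{\oM\in\cM^+}\ \inf_{\substack{p\in\Delta(\Pi)\\ q\in\Delta(\bPi)}}\ \sup_{\cP\in\sP}
\Big\{\EE_{\pi\sim p}L(\cP,\pi)\ \Big|\ \inf_{M\in\co(\cP)}D_q(M,\oM)\le\eps\Big\}.
\]
For the class of singletons from a model class $\cM$, this is the stochastic PAC DEC $\decc_\eps(\cM)$.

\citet[Theorems 1, 7 and 8]{chen25} prove that the minimax risk is at least $\frac18\dec_{1/(20\sqrt T)}(\sP)$. Assuming compactness and moderate decay of the DEC, they achieve risk $O(\dec_{\eps}(\sP))$ with probability $1-\delta$, where $\eps^2=\log(|\sP|/\delta)/T$.

\subsection{Cell structures}

Models belong to the vector space of maps from $\bPi$ to signed measures on $\cO$. Affine dimension refers to this space.

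\begin{definition}[Cell structure]
An \emph{$(N,d)$-cell structure} is a partition of $\sP$ into at most $N$ cells such that, for each cell, either the cell has one member or the union of its members has affine dimension at most $d$.
\end{definition}

Every finite class has an $(|\sP|,0)$-cell structure. At the other extreme, one cell can hold all subsets of a $d$-dimensional family of models. Constraints in the same cell may have unrelated targets $\pi^{\cP}$.

\begin{theorem}[PAC lower and upper bounds; Informal]
If $\sP$ has an $(N,d)$-cell structure, then, omitting logarithmic factors in $T$,
\[
\dec_{\underline\eps(T)}(\sP)\ \lesssim\ \inf_{\mathsf{Alg}}\sup_{\mathsf{Env}}\EE\, L(\cP^\star,\widehat\pi)\ \lesssim\ \dec_{\oeps(T)}(\sP),
\]
where $\underline\eps(T)^2\asymp 1/T$ and $\oeps(T)^2\asymp(d+1)^2\log(2N)/T$. For $\log N\le d$, no smaller $\oeps(T)$ works for all such classes.
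\end{theorem}

The left inequality is that of \citet{chen25}. We prove the right inequality and its optimality.

\section{DEC Theory with Cell Structures}

For the upper bound we keep the compactness condition of \citet{chen25}. It holds automatically if every cell is finite-dimensional.

\begin{assumption}[Compactness]\label{asmp:compact}
The class $\bigcup_{\cP\in\sP}\co(\cP)$ is totally bounded under the distance $D_\infty(M,M')=\sup_a\dH(M(a),M'(a))$.
\end{assumption}

\subsection{Guarantees for PAC learning}

\paragraph{Lower bounds.}
A \emph{testing problem} has $\Pi=\{\pm1\}$ and $L(\cP,\pi)=\ind{\pi\ne\pi^{\cP}}$. We call $\pi^{\cP}$ the label of $\cP$.

\begin{theorem}[Lower bound against adaptive adversaries]\label{thm:lower}
There are universal constants $C,d_0$ such that the following holds for all integers $d\ge d_0$ and $1\le N\le e^d$. There is a testing problem $\sP$ with binary observations and an $(N,d)$-cell structure, satisfying Assumption~\ref{asmp:compact}, such that:

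(1) $\dec_\eps(\sP)=0$ for all $\eps\le\log^{-C}d$.

(2) Some algorithm with $d\log^Cd$ rounds errs with probability at most $1/d$ in every stationary environment.

(3) Every algorithm with at most $d^2\log(2N)/\log^Cd$ rounds errs with probability at least $1/3$ in some adaptive environment.
\end{theorem}

One might try to shrink $\log|\sP|$ by passing to a coarser class. Call a testing problem $\sP'$ a \emph{relaxation} of $\sP$ if every $\cP\in\sP$ lies in the convex hull of some $\cP'\in\sP'$ with the same label.

\begin{proposition}[Relaxations are large]\label{prop:relax}
For the class in Theorem~\ref{thm:lower} with $N=1$, every relaxation $\sP'$ with $\dec_0(\sP')<\frac12$ satisfies $\log|\sP'|\ge\exp(d/\log^Cd)$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\paragraph{Upper bound.}
Our main result is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Hybrid DEC upper bound with cells]\label{thm:upper}
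Let $T\ge1$ and $\delta\in(0,1)$. Suppose that $L$ is metric-based, Assumption~\ref{asmp:compact} holds, and $\sP$ has an $(N,d)$-cell structure. For a universal constant $C$, set
\[
\oeps(T)=C\,\big(1+d\log(2T)\big)\sqrt{\frac{\log(2N/\delta)}{T}}.
\]
For every $\Delta>\dec_{\oeps(T)}(\sP)$, there is a $T$-round algorithm such that, in every adaptive environment constrained by $\sP$, with probability at least $1-\delta$,
\[
L(\cP^\star,\widehat\pi)\le2\Delta.
\]
\end{theorem}

Thus the problems of Theorem~\ref{thm:lower} have sample complexity $\widetilde\Theta(d^2\log(2N))$. In particular, for $\log N\le d$, the factor $d^2\log(2N)$ in $\oeps(T)^2$ can be improved only by logarithmic factors.

\paragraph{Key ingredients for the upper bound.}
By duality we may assume a prior over environments. In a block of $n$ rounds, our reference model is the average of the $n$ posterior forecasts. The DEC supplies a design $\hq$ for this reference, but only when the block is over. We therefore play, in each round, the conditional expectation of the future design $\hq$. This rule refers to its own outcome, and we construct it by backward induction.

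Either the block is informative about the true cell, or the reference is close under $\hq$ to the average forecast of an observer who knows the cell. In the second case we show that this forecast is also close under $\hq$ to $\frac1n\sum_tM^t$, which lies in $\co(\cP^\star)$. One factor of $d$ pays for the choice of the $M^t$ by the adversary. The other pays for the late arrival of $\hq$. At no point is $\cP^\star$ itself estimated.

\subsection{Implications}

First, the number of constraints can be replaced by the number of models.

\begin{corollary}[Low-dimensional constraints]
Let $\cM$ be a finite model class, and let $\sP$ be any class of subsets of $\cM$, each of affine dimension at most $d$. Then Theorem~\ref{thm:upper} holds with $\oeps(T)^2=\widetilde O\big((d+1)^3\log(2|\cM|/\delta)/T\big)$.
\end{corollary}
\begin{proof}
Group the constraints by their affine hull. Each hull is spanned by at most $d+1$ models, so $N\le|\cM|^{d+1}$.
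\end{proof}

Second, the \emph{stochastic} DEC governs estimation under drift. The target map below is arbitrary, and in particular need not be affine.

\begin{corollary}[Estimation under drift]
Let $\cM$ be a union of $N$ convex sets of dimension at most $d$, and let $L(M,\pi)=\rho(\pi^M,\pi)$. Suppose the environment stays in an unknown convex subset of one of these sets, on which the targets $\pi^M$ have diameter at most $\Delta_0$. For every $\Delta>\decc_{2\oeps(T)}(\cM)$, some algorithm achieves $\max_t\rho(\pi^{M^t},\widehat\pi)\le2\Delta+3\Delta_0$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Let $\sP$ consist of all such subsets, and let $\pi^{\cP}$ be the target of any member of $\cP$. From the definitions, $\dec_\eps(\sP)\le\decc_{2\eps}(\cM)+\Delta_0$. Apply Theorem~\ref{thm:upper} and the triangle inequality.
\end{proof}

For example, let $\Phi$ be the class of $\alpha$-differentially private channels on an alphabet of size $k$. Models are affine in the data distribution, so \emph{every} class of constraints on that distribution has a $(1,k-1)$-cell structure. If each constraint is supported on some set of $s$ symbols, there is also a $(\binom ks,s-1)$-cell structure.

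\section{Conclusion}

In the PAC upper bound for hybrid DMSO, the number of constraints can be replaced by the number and dimension of cells. The resulting factor is optimal in the worst case when $\log N\le d$; we do not claim that it is tight for each individual class. The optimal factor for $\log N\gg d$, the analogous question for regret, and efficient algorithms are left open.

\appendix

\section{Technical Tools}

The distance $D_q$ is a pseudo-metric, and $D_q^2$ is jointly convex. The Hellinger distance contracts under channels, equals its supremum over finite partitions, and satisfies $D_{\rm TV}\le\sqrt2\,\dH$. We write $|\cdot|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. We also use the following standard facts.

\begin{enumerate}
\item[(T1)] \emph{Minimax theorem} \citep{fan53}. Let $g$ be a bounded function on $S\times E$, with $S$ finite. Then $\min_{p\in\Delta(S)}\sup_{e}\EE_{s\sim p}g(s,e)=\sup_\lambda\min_s\EE_{e\sim\lambda}g(s,e)$, where $\lambda$ ranges over finitely supported distributions on $E$.
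\item[(T2)] The mean of a bounded random vector in $\R^k$ is a convex combination of finitely many of its values.
\item[(T3)] \emph{Auerbach's lemma.} A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\item[(T4)] \emph{Strong log-concavity} (see \citealp{ledoux01}). Let $y$ have density proportional to $e^{-|y|^2/2}$ times a log-concave function. Then $\mathrm{Cov}(y)\preceq I$, and $\PP(|\ip{y-\EE y}{u}|>r)\le2e^{-r^2/(2|u|^2)}$ for every $u$.
\item[(T5)] \citep{pinelis94} A martingale $(X_t)_{t\le n}$ in Euclidean space, with $X_0=0$ and increments of norm at most $B$, satisfies $\PP(|X_n|>r)\le2e^{-r^2/(2nB^2)}$.
\end{enumerate}

\section{Proofs for Lower Bounds}\label{app:lower}

The environment hides bits in inner products between \emph{contents} and \emph{keys}. It shows each key only after withdrawing the matching content. For large $N$, the bits spell addresses at which the label can be read, and an address expires before it can be learned. Throughout, $d$ is sufficiently large.

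\subsection{The construction}

Set
\[
h=\lceil4\log_2d\rceil,\qquad \eta=h^{-7},\qquad \gamma=\frac1{64h^2},\qquad b=h^{16},\qquad D=\Big\lfloor\frac d{4bh}\Big\rfloor .
\]
Let $T_0$ be the largest power of two not exceeding $\eta^2D^2/h^2$. Fix a set $X\subset\{\pm1\}^b$ of $d^4$ \emph{addresses} with $|\ip x{x'}|\le\eta b$ for $x\ne x'$. A random set has this property by Hoeffding's inequality.

There are two cases. In Case A, $N<d^8$ and we set $m=1$. In Case B, $N\ge d^8$ and $m$ is the largest power of two with $d^{8m}\le N$. Put $T=mT_0$. In both cases,
\[
2m\le d/2,\qquad d^2\log(2N)/h^{O(1)}\le T\le d^3.
\]

\paragraph{Models.}
A parameter is $\theta=(Y,U,Z)$. Here $Y^{l,j},U^{l,j}\in[-1,1]^D$ for $l\in[b]$ and $j\in[h]$, and $Z\in\R^X$ has $\|Z\|_1\le1$. In Case A we fix $Z=0$. Observations lie in $\{\pm1\}$, with the following means:
\begin{itemize}
\item a content query $(l,j,\phi)$, with $\phi\in[-1,1]^D$, has mean $\ip{\phi}{Y^{l,j}}/(2D)$;
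\item a key query $(l,j,r)$, with $r\in[D]$, has mean $U^{l,j}_r$;
\item an address query $x\in X$ has mean $Z_x$.
\end{itemize}
The model is an injective affine function of $\theta$, so we identify the two. Define $Q\in[-h,h]^b$ and $G$ by
\[
Q_l=\frac1D\sum_j\ip{Y^{l,j}}{U^{l,j}},\qquad
G(\theta)=\begin{cases}\frac1b\sum_lQ_l&\text{in Case A},\\[2pt] \frac1b\sum_{x\in X}Z_x\ip xQ&\text{in Case B}.\end{cases}
\]

\paragraph{Constraints.}
A constraint with label $s\in\{\pm1\}$ is any nonempty convex set of parameters on which $sG\ge\gamma$, and whose $Z$-components are supported on a common set of $2m$ addresses. In Case A we use one cell. In Case B we group the constraints by a choice of this set, which gives at most $|X|^{2m}\le N$ cells. Each cell has dimension at most $2bhD+2m\le d$.

\subsection{Proof of Theorem~\ref{thm:lower} (1) and (2)}

For any $\bar U$ with entries in $[-1,1]$,
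\begin{equation}\label{eq:Q}
\Big|Q_l-\frac1D\sum_j\ip{Y^{l,j}}{\bar U^{l,j}}\Big|\le\frac1D\sum_j\|U^{l,j}-\bar U^{l,j}\|_1 .
\end{equation}
Given $\bar Q\in[-h,h]^b$, call an address $x$ \emph{heavy} if $|\ip x{\bar Q}|>b\gamma/8$. Suppose there are $k$ heavy addresses. Summing them with suitable signs and applying Cauchy--Schwarz gives $k\gamma/8\le h\sqrt{k+k^2\eta}$, so $k=O(h^6)$. In Case B, since $\|Z\|_1\le1$,
\begin{equation}\label{eq:G}
\Big|G(\theta)-\frac1b\sum_{x\text{ heavy}}Z_x\ip x{\bar Q}\Big|\le\frac1b\|Q-\bar Q\|_1+\frac\gamma8 .
\end{equation}

\paragraph{Proof of (1).}
A reference model is a parameter $\bar\theta=(\bar Y,\bar U,\bar Z)$. Let $\bar Q=Q(\bar\theta)$. Let $q$ mix equally a uniform key query, a uniform content query of the form $(l,j,\bar U^{l,j})$, and a uniform heavy address (any query if there is none). Apply \eqref{eq:Q}, and in Case B apply \eqref{eq:G} to both $\theta$ and $\bar\theta$. The means of two $\{\pm1\}$-valued variables differ by at most $2\sqrt2\,\dH$, so
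\[
|G(\theta)-G(\bar\theta)|\le h^{O(1)}D_q(\theta,\bar\theta)+\gamma/4 .
\]
For large $C$, every constraint within $D_q$-distance $\log^{-C}d$ of $\bar\theta$ therefore has label $\mathrm{sign}\,G(\bar\theta)$. \qed

\paragraph{Proof of (2).}
A stationary environment answers as one fixed $\theta\in\cP^\star$. Let $\tau=h^{-C'}$ for a large constant $C'$. First estimate every coordinate of $U$ within $\tau$, and clip to obtain $\bar U$. Next estimate each $\ip{Y^{l,j}}{\bar U^{l,j}}/D$ within $\tau$. By \eqref{eq:Q}, this gives $\bar Q\in[-h,h]^b$ with $\|Q-\bar Q\|_\infty\le2h\tau$. In Case B, also estimate $Z_x$ within $\tau$ for each heavy $x$ and use \eqref{eq:G}. In both cases we obtain $G(\theta)$ with error less than $\gamma$. By Hoeffding's inequality, $dh^{O(1)}$ rounds suffice with probability $1-1/d$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} (3)}

Consider the complete binary tree with leaves $1,\dots,T$. The root has depth $1$, and all depths are at most $h$. For an internal node $v$, let $L_v$ and $R_v$ be the leaves below its left and right child. For a leaf $v=t$, let $L_v=R_v=\{t\}$. A node is \emph{short} if its subtree has at most $T_0$ leaves, and \emph{long} otherwise.

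Partition the nodes into $2m-1$ groups $g$, each with a window $W_g$. A long node $v$ is a group by itself, with $W_g=L_v$. A maximal subtree of short nodes is a group, and $W_g$ is its set of leaves. Let $I_g\supseteq W_g$ be the leaves below the top node of $g$. Each round belongs to at most $h$ of the sets $I_g$.

Draw the following independently.
\begin{itemize}
\item A uniform label $s\in\{\pm1\}$.
\item In Case B, a uniform address $x_g\in X$ for each group. In Case A there is one group, and we set $x_g=(s,\dots,s)$. Write $x_v=x_g$ for $v\in g$.
\item For each $l\in[b]$ and node $v$, a content $y_{l,v}\sim\nu$, where $\nu$ is the standard Gaussian conditioned on $[-1,1]^D$.
\end{itemize}
Let $c$ be half the variance of one coordinate under $\nu$, so $c\in[\frac18,\frac12]$. A key $u\in[-1,1]^D$ is \emph{admissible} for $(l,v)$ if
\[
\Big|\frac1D\ip{y_{l,v'}}u-c\,x_v(l)\ind{v'=v}\Big|\le\eta\qquad\text{for all nodes }v'.
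\]
Given keys $u=(u_{l,v})$, define the parameter $\theta_t(u)$ as follows. If $v$ is the node of depth $j$ on the path to leaf $t$, then
\[
Y^{l,j}=y_{l,v}\ind{t\in L_v},\qquad U^{l,j}=u_{l,v}\ind{t\in R_v}.
\]
Unused depths are zero. In Case B, $Z_x=\frac sh\,|\{g:t\in W_g,\ x_g=x\}|$.

\begin{lemma}\label{lem:legal}
Suppose every $(l,v)$ has an admissible key. Then the convex hull $\cP^\star$ of all $\theta_t(u)$, with $t\in[T]$ and all keys admissible, is a constraint with label $s$.
\end{lemma}
\begin{proof}
The support condition holds because there are fewer than $2m$ groups. Take a convex combination of the $\theta_t(u)$, and let $w$ be the induced distribution of $t$. Then
\[
Y^{l,j}=\sum_vw(L_v)\,y_{l,v},\qquad U^{l,j}=\sum_vw(R_v)\,\bar u_{l,v},
\]
where the sums run over nodes of depth $j$. Each $\bar u_{l,v}$ is an average of admissible keys, hence admissible. With $\omega_g=\sum_{v\in g}w(L_v)w(R_v)$, it follows that
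\[
\Big\|Q-c\sum_g\omega_gx_g\Big\|_\infty\le h\eta .
\]
Moreover $\sum_g\omega_g=\PP(t\le t')\in[\frac12,1]$ for independent $t,t'\sim w$. In Case A this gives $sG\ge c/2-h\eta\ge\gamma$.

In Case B we have $\omega_g\le w(W_g)w(I_g)$ and $\sum_gw(I_g)\le h$. By Cauchy--Schwarz,
\[
\sum_gw(W_g)\omega_g\ge\sum_{g:\,w(I_g)>0}\frac{\omega_g^2}{w(I_g)}\ge\frac1{4h}.
\]
Also $\ip{x_g}{x_{g'}}\ge-\eta b$ for all $g,g'$, so $\frac1b\ip{x_g}Q\ge c\,\omega_g-(h+1)\eta$. Therefore
\[
sG=\frac1h\sum_gw(W_g)\frac{\ip{x_g}Q}b\ge\frac c{4h^2}-(h+1)\eta\ge\gamma .\qedhere
\]
\end{proof}

\paragraph{The adversary.}
Say that $(l,v)$ \emph{serves} the content queries with indices $(l,\mathrm{depth}(v))$ during $L_v$, and the key queries with these indices during $R_v$. Let $\ell_{l,v}(y)$ be the likelihood of the content answers it has served, as a function of the content $y$. At the start of $R_v$, the adversary sets
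\begin{equation}\label{eq:key}
u_{l,v}=x_v(l)\,(y_{l,v}-y'_{l,v})/2 .
\end{equation}
If $v$ is short and internal, $y'_{l,v}$ is a fresh draw from the distribution proportional to $\ell_{l,v}(y)\nu(dy)$. Otherwise $y'_{l,v}=0$.

Two corrections make this legal. An inadmissible key is replaced by the default key $x_v(l)y_{l,v}/2$. If some default key is itself inadmissible, which is known before round $1$, the adversary uses any environment with label $s$ instead. By Lemma~\ref{lem:legal}, each draw of $(s,x,y)$ now gives an environment whose constraint is fixed in advance and has label $s$.

It suffices to bound the average error of a deterministic $T$-round algorithm. Define the \emph{null process} by omitting both corrections and answering every address query with a fair coin.

\paragraph{Step 1: the null process hides the label.}
Fix the vectors $x_g$. The probability of any initial string of answers is a product. It has a factor $\frac12$ for each query not served by any pair, and one factor for each pair $(l,v)$. Write $\ell=\ell_{l,v}$, and let $k(u)$ be the likelihood of the key answers served by $(l,v)$.

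For a short internal node the factor is
\[
\frac{\iint\ell(y)\,\ell(y')\,k\big(x_v(l)(y-y')/2\big)\,\nu(dy)\,\nu(dy')}{\int\ell\,d\nu}.
\]
Exchanging $y$ and $y'$ shows that it does not depend on $x_v(l)$. A leaf serves at most one query, whose answer is a fair coin by symmetry of $\nu$. The factor of a long node does not involve $x_v$ before $R_v$ begins.

Hence the null transcript is independent of $s$: in Case A all nodes are short, and in Case B the null process does not use $s$. In Case B, it also follows that the query in round $t$ is independent of $x_g$ whenever $t\in W_g$. So the probability of ever querying some $x_g$ during $W_g$ is at most $Th/|X|\le h/d$.

\paragraph{Step 2: the keys are admissible in the null process.}
All default keys and all keys \eqref{eq:key} are admissible if, for all $l,v,v'$,
\begin{equation}\label{eq:adm}
\Big|\frac1D\ip{y_{l,v'}}{y_{l,v}}-2c\ind{v=v'}\Big|\le\eta,\qquad\frac1D|\ip{y_{l,v'}}{y'_{l,v}}|\le\eta .
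\end{equation}
The first inequality fails with probability at most $2e^{-\eta^2D/2}$.

For the second, fix a short internal node $v$. By the product formula, the posterior of $y_{l,v}$ during $L_v$ is proportional to $\ell_{l,v}\,d\nu$. The likelihood is a product of positive affine functions on the cube, so (T4) applies. The posterior mean $\bar y$ is a martingale starting from $0$. An answer $o$ to a content query with direction $\phi$ changes it by
\[
\frac{o\,\mathrm{Cov}(y)\,\phi}{2D+o\ip\phi{\bar y}},
\]
which has norm at most $D^{-1/2}$. By (T5), at the end of $L_v$ we have $|\bar y|\le\eta\sqrt D/2$, except with probability $2e^{-\eta^2D^2/(8T_0)}\le2e^{-h^2/8}$.

Now condition on the transcript so far and on all contents. By (T4), $|\ip{y_{l,v'}}{y'_{l,v}-\bar y}|\le\eta D/2$, except with probability $2e^{-\eta^2D/8}$. These two bounds give the second inequality in \eqref{eq:adm}. There are at most $4bT^2=e^{O(h)}$ triples $(l,v,v')$, so \eqref{eq:adm} holds for all of them with probability $1-o(1)$.

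\paragraph{Finalizing the proof.}
Couple the true and null processes until a correction occurs or some $x_g$ is queried during $W_g$ in Case B. By Steps 1 and 2, they agree throughout with probability $1-o(1)$. The algorithm errs with probability $\frac12$ in the null process. It therefore errs with probability at least $\frac12-o(1)>\frac13$ in the true one. \qed

\subsection{Proof of Proposition~\ref{prop:relax}}

Take $X'\subset\{\pm1\}^D$ of size $e^{\Omega(D)}$ with $|\ip x{x'}|\le D/20$ for $x\ne x'$. For $x,z\in X'$, define $\theta(x,z)$ by setting, for every $l$,
\[
(Y^{l,1},U^{l,1})=(x,x),\qquad(Y^{l,2},U^{l,2})=(z,-z),\qquad(Y^{l,3},U^{l,3})=(\mathbf 1,\mathbf 1/4),
\]
with all other entries zero. A mixture of such points, with means $\bar x$ and $\bar z$, has $G=(|\bar x|^2-|\bar z|^2)/D+\frac14$.

For a permutation $\sigma$ of $X'$, let $\cP_\sigma=\co\{\theta(\sigma(z),z):z\in X'\}$. For a mixture with weights $w$, both $|\bar x|^2/D$ and $|\bar z|^2/D$ are within $\frac1{20}$ of $\sum_zw(z)^2$. So $G\ge\frac3{20}$ on $\cP_\sigma$, and $\cP_\sigma$ is a constraint with label $+1$.

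If $\sigma(z)\ne\sigma'(z)$, the midpoint $\bar\theta$ of $\theta(\sigma(z),z)$ and $\theta(\sigma'(z),z)$ has $G\le\frac{21}{40}-1+\frac14<-\gamma$. Thus $\{\bar\theta\}$ is a constraint with label $-1$. Suppose one member of $\sP'$ with label $+1$ contains both $\cP_\sigma$ and $\cP_{\sigma'}$ in its hull. Then $\bar\theta$ lies in the hulls of two members with opposite labels, and the reference $\bar\theta$ gives $\dec_0(\sP')\ge\frac12$. Hence $|\sP'|\ge|X'|!$. \qed

\section{Block Exploration Algorithm and Guarantees}\label{app:upper}

We prove Theorem~\ref{thm:upper}. If $\oeps(T)\ge1$, every constraint is feasible in the definition of the DEC. All targets are then within $2\Delta$ of each other, and we output any of them. So assume $\oeps(T)<1$, and set
\[
\eps=\frac{\oeps(T)}6,\quad\alpha=10^{-4},\quad\beta=\frac1{200},\quad K=\Big\lceil\frac8\alpha\log\frac{2N}\delta\Big\rceil,\quad n=\Big\lfloor\frac TK\Big\rfloor,\quad\Lambda=\log(1+n^2).
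\]
If the constant in $\oeps(T)$ is large enough, then $n\ge2$ and
\begin{equation}\label{eq:n}
\eps\sqrt n\ge1600\,(1+d\Lambda).
\end{equation}
The algorithm runs $K$ blocks of $n$ rounds.

\subsection{Reduction to a finite problem}

Given a finite set $\cA\subseteq\bPi$ and a channel from $\cO$ to a finite set $\cO_0$, let $M^\circ$ be the model $M$ restricted to $\cA$ and passed through the channel. The map $M\mapsto M^\circ$ is affine. Let $\cM^\circ$ be the image of $\cM^+$.

\begin{lemma}\label{lem:finite}
One can choose $\cA$, the channel, a finite set $\cN$, designs $q_R\in\Delta(\cA)$ and families $\sS_R\subseteq\sP$ for $R\in\cN$, and a map $R(\cdot):\cM^\circ\to\cN$, so that:

(1) every model in $\cM^\circ$ gives positive probability to every symbol of $\cO_0$;

(2) $\rho(\pi^{\cP},\pi^{\cP'})\le2\Delta$ for all $\cP,\cP'\in\sS_R$;

(3) if $R=R(\tM)$ and $D_{q_R}(M^\circ,\tM)\le2\eps$ for some $M\in\co(\cP)$, then $\cP\in\sS_R$.
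\end{lemma}
\begin{proof}
By Assumption~\ref{asmp:compact} and joint convexity, $\cM^+$ is totally bounded under $D_\infty$. Let $\cN\subseteq\cM^+$ be a finite $\eps$-net. For $R\in\cN$, the definition of the DEC gives $(p,q)$ such that $\EE_{\pi\sim p}L(\cP,\pi)\le\Delta$ on
\[
\sS_R:=\Big\{\cP:\inf_{M\in\co(\cP)}D_q(M,R)\le6\eps\Big\}.
\]
The triangle inequality gives (2). By (T2), there is a finitely supported $q_R$ with $D_{q_R}(R',R)=D_q(R',R)$ for all $R'\in\cN$. Let $\cA$ be the union of these supports.

The channel reports the part of a finite partition of $\cO$ containing the observation, and with small positive probability replaces it by a uniform symbol. This gives (1). Choose the partition fine enough and the probability small enough that each of the finitely many distances $\dH(R'(a),R(a))$, for $R,R'\in\cN$ and $a\in\cA$, decreases by at most $\eps$.

For $\tM\in\cM^\circ$, choose $R=R(\tM)$ with $R^\circ$ within $\eps$ of $\tM$ at every $a\in\cA$. Let $M$ be as in (3), and let $R'\in\cN$ satisfy $D_\infty(M,R')\le\eps$. Then $D_{q_R}(R'^\circ,R^\circ)\le4\eps$. Hence $D_q(R',R)\le5\eps$, and $D_q(M,R)\le6\eps$.
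\end{proof}

From now on the learner plays in $\cA$ and applies the channel to each observation. We drop the superscript $\circ$ and write $M(z)=M(o\,|\,a)$ for $z=(a,o)\in\cA\times\cO_0$. The environment may still see the original observations. Within a block, $H_t=(z_1,\dots,z_t)$ denotes the learner's transcript.

\subsection{The exploration rule for a prior}

Fix a finitely supported prior over $n$-round environments, each given together with its constraint. Let $\bP$ be the law of the interaction under the prior. For a cell $i$ of positive mass, let $\PP_i$ be this law conditioned on $\cP^\star$ lying in cell $i$. Write $\bE_t=\bE[\,\cdot\,|H_{t-1}]$, and define the forecasts
\[
\oM_t=\bE[M^t\,|\,H_{t-1}],\qquad\oM^i_t=\EE_i[M^t\,|\,H_{t-1}].
\]
The learner's action probabilities cancel in Bayes' rule. So these functions of $H_{t-1}$ do not depend on the policy, and by Lemma~\ref{lem:finite}(1) they are defined for every history. By (T2), $\oM_t\in\cM^\circ$, and $\oM^i_t$ lies in the convex hull of the models of cell $i$. Put
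\[
\tM=\frac1n\sum_{t=1}^n\oM_t,\qquad\tM^i=\frac1n\sum_{t=1}^n\oM^i_t,\qquad\Mav=\frac1n\sum_{t=1}^nM^t .
\]
The block outputs $R=R(\tM)$. Let $\hq=q_R$, which is a fixed function of $H_n$.

We define the action distributions $\mu_t(H_{t-1})\in\Delta(\cA)$ backwards, starting from $\mu_{n+1}(H_n)=\hq$. Given $\mu_{t+1}$ and a history $H_{t-1}$, consider the Markov chain on $\cA$ whose transition law from $a$ is
\[
\sum_o\oM_t(o\,|\,a)\,\mu_{t+1}(H_{t-1},a,o).
\]
Let $\mu_t(H_{t-1})$ be a stationary distribution of this chain, and play $a_t\sim\mu_t$. Stationarity says that $\bE_t[\mu_{t+1}]=\mu_t$. Therefore
\begin{equation}\label{eq:design}
\mu_t=\bE_t[\hq\,]\qquad\text{for all }t\in[n].
\end{equation}

Let $e_i$ be the squared Hellinger distance between the laws of $H_n$ under $\PP_i$ and $\bP$.

\begin{proposition}\label{prop:bayes}
Under this policy, if $e_i\le\alpha$ then $\PP_i(\cP^\star\notin\sS_R)\le\frac1{25}$.
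\end{proposition}

The proposition follows from two lemmas, proved in Appendices~\ref{app:forecast} and~\ref{app:average}.

\begin{lemma}\label{lem:forecast}
If $e_i\le\alpha$, then $\bP\big(D_{\hq}(\tM^i,\tM)>\eps\big)\le\beta+10\alpha$.
\end{lemma}

\begin{lemma}\label{lem:average}
Suppose cell $i$ has dimension at most $d$. Then there are an $H_n$-measurable event $E_1$ with $\bP(E_1)\le\beta$, and an event $E_2$ with $\PP_i(E_2)\le\beta$, such that, under $\PP_i$, we have $D_{\hq}(\Mav,\tM^i)\le\eps$ outside $E_1\cup E_2$.
\end{lemma}

\paragraph{Proof of Proposition~\ref{prop:bayes}.}
If the cell has one member, then $\tM^i\in\co(\cP^\star)$, and we take $E_1=E_2=\emptyset$. Otherwise we use Lemma~\ref{lem:average} and $\Mav\in\co(\cP^\star)$. In both cases, outside $E_1$, $E_2$ and the event of Lemma~\ref{lem:forecast}, some point of $\co(\cP^\star)$ is within $2\eps$ of $\tM$ under $D_{\hq}$. Then $\cP^\star\in\sS_R$ by Lemma~\ref{lem:finite}(3).

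The union of $E_1$ and the event of Lemma~\ref{lem:forecast} is $H_n$-measurable. Its probabilities under $\bP$ and $\PP_i$ thus differ by at most $\sqrt{2\alpha}$. The total failure probability is at most $3\beta+10\alpha+\sqrt{2\alpha}<\frac1{25}$. \qed

\subsection{The algorithm and proof of Theorem~\ref{thm:upper}}

Fix a finite set $\cW$ of strictly positive distributions on $[N]$ that contains the uniform one, and such that every $\lambda\in\Delta([N])$ satisfies $\lambda\le(1+\alpha/5)w$ for some $w\in\cW$. To obtain it, round each entry up to a positive multiple of $\alpha/(5N)$ and normalize.

\begin{lemma}[One block]\label{lem:block}
For every $w\in\cW$ there is a randomized $n$-round strategy with output $(R,w')\in\cN\times\cW$ such that, for every $i$ and every environment whose constraint $\cP^\star$ lies in cell $i$,
\[
\EE\Big[\sqrt{w(i)/w'(i)}\;\big(1+\alpha\ind{\cP^\star\notin\sS_R}\big)\Big]\le1+\alpha/3 .
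\]
\end{lemma}
\begin{proof}
There are finitely many deterministic strategies, and the payoff is bounded. By (T1), it suffices to achieve the bound on average under any finitely supported prior. Let $\lambda$ be the prior law of the cell. Run the policy above, and choose $w'\in\cW$ so that $(1+\alpha/5)w'(i)$ is at least the posterior probability $\lambda(i)\PP_i(H_n)/\bP(H_n)$ for every $i$. The average payoff is at most
\[
\sqrt{1+\alpha/5}\sum_{i:\lambda(i)>0}\sqrt{w(i)\lambda(i)}\;\EE_i\bigg[\sqrt{\frac{\bP(H_n)}{\PP_i(H_n)}}\,\big(1+\alpha\ind{\cP^\star\notin\sS_R}\big)\bigg].
\]
By Cauchy--Schwarz, the expectation is at most $1-e_i+\alpha\sqrt{\PP_i(\cP^\star\notin\sS_R)}$. If $e_i>\alpha$, this is at most $1$. Otherwise it is at most $1+\alpha/5$, by Proposition~\ref{prop:bayes}. Since $\sum_i\sqrt{w(i)\lambda(i)}\le1$, the payoff is at most $(1+\alpha/5)^{3/2}\le1+\alpha/3$.
\end{proof}

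\paragraph{Algorithm.}
Let $w_0$ be uniform. For $k=1,\dots,K$, run the strategy of Lemma~\ref{lem:block} for $w_{k-1}$ with fresh randomness, and call its output $(R_k,w_k)$. Output $\pi^{\cP}$ for any $\cP$ that belongs to more than half of $\sS_{R_1},\dots,\sS_{R_K}$. If there is none, output any decision.

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Let $\cP^\star$ lie in cell $i$, and let $J$ count the blocks with $\cP^\star\notin\sS_{R_k}$. Conditioned on the entire past, each block faces an $n$-round environment with constraint $\cP^\star$. Applying Lemma~\ref{lem:block} block by block gives
\[
\EE\Big[\sqrt{w_0(i)/w_K(i)}\,(1+\alpha)^J\Big]\le(1+\alpha/3)^K .
\]
Since $w_0(i)/w_K(i)\ge1/N$, Markov's inequality yields
\[
\PP(J\ge K/2)\le\sqrt N\,\frac{(1+\alpha/3)^K}{(1+\alpha)^{K/2}}\le\sqrt N e^{-\alpha K/8}\le\delta .
\]
If $J<K/2$, then $\cP^\star$ belongs to more than half of the families. It therefore shares a family with the selected constraint, and Lemma~\ref{lem:finite}(2) gives $L(\cP^\star,\widehat\pi)\le2\Delta$. \qed

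\subsection{Proof of Lemma~\ref{lem:forecast}}\label{app:forecast}

Let $g_t=D^2_{\mu_t}(\oM^i_t,\oM_t)$ and $\Gamma_t=\sum_{s\le t}g_s$. Both are $H_{t-1}$-measurable. Let $Z_t=\sqrt{\PP_i(H_t)/\bP(H_t)}$. Then $\bE_t[Z_t]=(1-g_t)Z_{t-1}$, so $Z_te^{\Gamma_t}$ is a $\bP$-supermartingale. Also $\bE Z_n=1-e_i$. Hence
\[
\bE[Z_n(e^{\Gamma_n}-1)]\le\alpha,\qquad\bE(1-Z_n)^2\le2\alpha .
\]
Splitting according to whether $Z_n\ge\frac12$ gives $\bP(\Gamma_n>1)\le2\alpha+8\alpha$.

By \eqref{eq:design}, $\bE_t[D^2_{\hq}(\oM^i_t,\oM_t)]=g_t$. Thus
\[
\bE\sum_t\ind{\Gamma_t\le1}D^2_{\hq}(\oM^i_t,\oM_t)=\bE\sum_t\ind{\Gamma_t\le1}\,g_t\le1 .
\]
On the event $\Gamma_n\le1$, the sum on the left is at least $nD^2_{\hq}(\tM^i,\tM)$, by joint convexity. Markov's inequality and $n\eps^2\ge1/\beta$ complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

Let $V$ be the span of the differences of models in cell $i$, with the norm $\max_a\sum_o|x(a,o)|$. If $V=\{0\}$, then $\Mav=\tM^i$. Otherwise we may assume $\dim V=d$, since \eqref{eq:n} remains true when $d$ decreases.

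Identify $V$ with $\R^d$ through a basis from (T3), and write $x(z)=\ip{\psi(z)}x$. Then $\sum_o\psi(a,o)=0$ for every $a$. The vectors $x_t=M^t-\oM^i_t$ have coordinates of size at most $2$, so $|x_t|^2\le4d$. Define the $H_{t-1}$-measurable matrices
\[
\Sigma_t=\sum_{z=(a,o)}\mu_t(a)\frac{\psi(z)\psi(z)^\top}{\oM^i_t(z)},\qquad C_t=\Big(\Sigma_t+\frac In\Big)^{-1},\qquad S_t=I+\sum_{s\le t}C_s .
\]
Note that $C_t\preceq nI$ and $C_t\Sigma_tC_t\preceq C_t$.

\paragraph{Step 1: the forecast error is small in the norm of $S_n^{-1}$.}
We work under $\PP_i$. Let
\[
\xi_t=\frac{C_t\psi(z_t)}{\oM^i_t(z_t)},\qquad\zeta_t=\xi_t-C_t\Sigma_tx_t .
\]
Given $H_{t-1}$, the pair $z_t$ has law $\mu_t(a)\oM^i_t(o\,|\,a)$. So $\xi_t$ has conditional mean zero and second moment $C_t\Sigma_tC_t\preceq C_t$. Given $H_{t-1}$ and $M^1,\dots,M^t$, the pair $z_t$ has law $\mu_t(a)M^t(o\,|\,a)$, and $\xi_t$ has mean $C_t\Sigma_tx_t$. Thus $(\xi_t)$ and $(\zeta_t)$ are martingale difference sequences, each for its own filtration, and
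\[
\EE_i\|\zeta_t\|^2_{S_t^{-1}}\le\EE_i\|\xi_t\|^2_{S_t^{-1}}\le\EE_i\tr(S_t^{-1}C_t).
\]
The sequence $S_t^{-1}$ is decreasing, and predictable for both filtrations. Expanding the square one round at a time gives, for $\chi=\xi$ and for $\chi=\zeta$,
\[
\EE_i\Big\|\sum_t\chi_t\Big\|^2_{S_n^{-1}}\le\sum_t\EE_i\|\chi_t\|^2_{S_t^{-1}}\le\EE_i\log\det S_n\le d\Lambda .
\]
Here we used $\tr(S_t^{-1}C_t)\le\log\det S_t-\log\det S_{t-1}$ and $S_n\preceq(1+n^2)I$.

Since $\sum_tC_t\preceq S_n$, Cauchy--Schwarz gives
\[
\Big\|\frac1n\sum_tC_tx_t\Big\|^2_{S_n^{-1}}\le\frac1{n^2}\sum_tx_t^\top C_tx_t\le4d .
\]
Finally, $x_t=\xi_t-\zeta_t+C_tx_t/n$. Hence
\begin{equation}\label{eq:step1}
\EE_i\Big\|\sum_tx_t\Big\|^2_{S_n^{-1}}\le3(2d\Lambda+4d)\le18d\Lambda .
\end{equation}

\paragraph{Step 2: tests under the final design are small in the norm of $S_n$.}
We work under $\bP$. Define
\[
\cF=\Big\{f:\cA\times\cO_0\to[-1,1]\ \Big|\ \sum_z\hq(a)\tM^i(z)f(z)^2\le\eps^2\Big\},\qquad F_f=\sum_z\hq(a)f(z)\psi(z).
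\]
The basis vectors have norm one, so $|F_f|^2\le d$. We claim that
\begin{equation}\label{eq:step2}
\bE\max_{f\in\cF}\|F_f\|^2_{S_n}\le3n\eps^2d\Lambda .
\end{equation}
Let $f$ be a maximizer, chosen as a function of $H_n$, and write $F=F_f$. Put
\[
v_t=\sum_z\hq(a)\oM^i_t(z)f(z)^2,\qquad A_t=\bE_t[FF^\top],\qquad W_t=\bE_t[v_tFF^\top].
\]
By the definition of $\cF$, $\sum_tv_t\le n\eps^2$.

For every $x\in\R^d$, Cauchy--Schwarz gives
\[
\ip Fx^2\le v_t\sum_z\hq(a)\frac{x(z)^2}{\oM^i_t(z)}.
\]
By \eqref{eq:design}, the last sum has conditional mean $\|x\|^2_{\Sigma_t}$. A second application of Cauchy--Schwarz gives, for all $x,y$,
\[
y^\top A_tx=\bE_t[\ip Fy\ip Fx]\le\|y\|_{W_t}\|x\|_{\Sigma_t}.
\]
Taking $x=C_tA_ty$ and using $C_t\Sigma_tC_t\preceq C_t$, we obtain $A_tC_tA_t\preceq W_t$. Let $\kappa=n^{-2}$. Since $A_t\preceq A_t(A_t+\kappa I)^{-1}A_t+\kappa I$ and $\tr C_t\le nd$,
\begin{equation}\label{eq:trace}
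\tr(C_tA_t)\le\tr\big((A_t+\kappa I)^{-1}W_t\big)+d/n .
\end{equation}

The weights $v_t$ depend on the future, so we sum \eqref{eq:trace} using a potential that tracks the remaining weight. Let
\[
B_t=\frac1{n\eps^2}\,\bE_t\Big[\sum_{s\ge t}v_s\,FF^\top\Big],\qquad B_{n+1}=0 .
\]
Then $0\preceq B_t\preceq A_t$ and $W_t=n\eps^2(B_t-\bE_tB_{t+1})$. By concavity of $\log\det$,
\begin{align*}
\frac{\tr\big((A_t+\kappa I)^{-1}W_t\big)}{n\eps^2}
&\le\tr\big((B_t+\kappa I)^{-1}(B_t-\bE_tB_{t+1})\big)\\
&\le\log\det(B_t+\kappa I)-\bE_t\log\det(B_{t+1}+\kappa I).
\end{align*}
In expectation, the right side telescopes to $\log\det(I+B_1/\kappa)$. This is at most $d\Lambda$, because $\tr B_1\le d$. Therefore
\[
\bE\|F\|^2_{S_n}=\bE|F|^2+\sum_t\bE\tr(C_tA_t)\le2d+n\eps^2d\Lambda,
\]
which proves \eqref{eq:step2}.

\paragraph{Step 3: from tests to Hellinger distance.}
Let $E_1$ be the event that $\max_{f\in\cF}\|F_f\|^2_{S_n}>3n\eps^2d\Lambda/\beta$. It is $H_n$-measurable. Let $E_2$ be the event that $\|\sum_tx_t\|^2_{S_n^{-1}}>18d\Lambda/\beta$. By \eqref{eq:step2} and \eqref{eq:step1}, $\bP(E_1)\le\beta$ and $\PP_i(E_2)\le\beta$. Outside $E_1\cup E_2$, every $f\in\cF$ satisfies
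\begin{equation}\label{eq:tests}
\sum_z\hq(a)\big(\Mav(z)-\tM^i(z)\big)f(z)=\frac1n\Big\langle F_f,\sum_tx_t\Big\rangle\le\frac{8d\Lambda\,\eps}{\beta\sqrt n}\le\eps^2,
\end{equation}
where the last step is \eqref{eq:n}. Now let
\[
f_0=\frac{\Mav-\tM^i}{\Mav+\tM^i},\qquad r=\sum_z\hq(a)\frac{(\Mav(z)-\tM^i(z))^2}{\Mav(z)+\tM^i(z)}\ \ge\ 2D^2_{\hq}(\Mav,\tM^i).
\]
We have $|f_0|\le1$ and $\sum_z\hq(a)\tM^i(z)f_0(z)^2\le r$. If $r>\eps^2$, then $f=\eps f_0/\sqrt r$ belongs to $\cF$, and the left side of \eqref{eq:tests} equals $\eps\sqrt r>\eps^2$. This is a contradiction. Hence $r\le\eps^2$, and $D_{\hq}(\Mav,\tM^i)\le\eps$. \qed

\end{document}
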